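# A Short Convergence Proof for the Decentralized Proximal Gradient Algorithm PG-EXTRA

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the convergence theorems of Shi, Ling, Wu, and Yin for PG-EXTRA and P-EXTRA. It keeps their general mixing matrices, step sizes, and contraction constant. Convergence and all the rates, including a non-ergodic $o\left(\frac1k\right)$ rate for PG-EXTRA, follow from one chain of three inequalities: one for the mixing matrices, one for the nonsmooth term, and one for the smooth term. The smooth term enters only through its tangent lower bound and its quadratic upper bound. The Baillon–Haddad theorem and the calculus of averaged operators are not needed.**

***Index Terms*—Decentralized optimization, composite objective, PG-EXTRA, convergence rate, elementary proof**

## I. Introduction

Suppose that $n$ agents, linked by a connected network, must agree on a solution of

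$$\min_{x\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\big(s_i(x)+r_i(x)\big).\tag{1}$$

Only agent $i$ knows the convex functions $s_i$ and $r_i$, of which the first is smooth. The algorithm PG-EXTRA of Shi, Ling, Wu, and Yin [1] solves (1) with a fixed step size. Their main result [1, Theorems 1 and 2] consists of a contraction inequality, convergence of the iterates, and ergodic rates for the optimality residuals. When all $s_i$ vanish, they also obtain non-ergodic rates [1, Theorem 3]. We derive all three theorems from a single estimate.

### A. Background and Prior Art

The proof in [1] follows the analysis of EXTRA [2]. It compares an iterate with a solution, using cocoercivity of the gradient (the Baillon–Haddad theorem [3]) and Young's inequality, and then cites a convergence theorem for contraction methods. Separate computations treat the residuals and the non-ergodic rates.

The simplest later proof known to us identifies PG-EXTRA with the Condat–Vũ method [4], [5], and hence with forward-backward splitting in a suitable metric; see [6], [7, Ch. 11], and [8, Sec. 2]. One transfers cocoercivity to that metric, recognizes the backward step as the resolvent of a primal-dual monotone operator, and applies the composition rule for averaged operators (see [9]). The Krasnosel'skiĭ–Mann theorem then gives convergence, and [10] gives rates. Pu, Tam, and Timms [11], who adopt this viewpoint with the standard choice of mixing matrices, recently obtained the non-ergodic rate left open in [1]. Li and Yan [12] enlarged the range of step sizes by analyzing a different primal-dual method.

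Several ingredients below come from earlier work. The variables $U$, $\mathbf q^k$, and $G$ are those of [1], [2], and our main computation is a condensed two-point version of theirs. Lemma 2 is a known three-point inequality, which Valkonen [13, Lemma B.1] derives from cocoercivity and uses for forward steps. Our proof of it, with two test points, occurs as an intermediate step toward cocoercivity in Wachsmuth and Wachsmuth [14, proof of Lemma 3.4]. The cluster-point argument in Theorem 1 is the classical one for Fejér monotone sequences, and the tail-sum argument in Theorem 2 appears in [1] and [10].

### B. Paper Organization and Contributions

Section II writes PG-EXTRA as the iteration of a map. Section III proves one inequality for this map, Lemma 3, and deduces the three theorems. Section IV compares the argument with the earlier ones.

The contribution is the shorter proof. The earlier proofs pass to cocoercivity and then have to eliminate the gradient difference that it introduces. Both steps can be omitted, and what remains is short enough to verify directly, without splitting the map into factors. No result of [1]–[14] is assumed.

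### C. Notation

Row $i$ of $\mathbf x\in\mathbb R^{n\times p}$ holds the variable $x_{(i)}$ of agent $i$. We call $\mathbf x$ *consensual* when its rows coincide. Put $\mathbf s(\mathbf x)=\sum_i s_i(x_{(i)})$ and $\mathbf r(\mathbf x)=\sum_i r_i(x_{(i)})$, so that $\nabla\mathbf s$ and $\partial\mathbf r$ act row by row. We write $\langle A,B\rangle=\operatorname{trace}(A^{\mathrm T}B)$, $\|A\|_{\mathrm F}^2=\langle A,A\rangle$, and $\|A\|_M^2=\langle A,MA\rangle$.

For proper closed convex $\mathbf r$ and $\alpha>0$, the unique minimizer of $\mathbf r(\cdot)+\frac1{2\alpha}\|\cdot-\mathbf y\|_{\mathrm F}^2$ is denoted by $\operatorname{prox}_{\alpha\mathbf r}(\mathbf y)$. Its optimality condition is

$$\mathbf u=\operatorname{prox}_{\alpha\mathbf r}(\mathbf y)\iff \mathbf y-\mathbf u\in\alpha\,\partial\mathbf r(\mathbf u).\tag{2}$$

If $\mathbf u$ and $\bar{\mathbf u}$ are the proximal points of $\mathbf y$ and $\bar{\mathbf y}$, adding the two subgradient inequalities gives

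$$\big\langle \mathbf u-\bar{\mathbf u},\ (\mathbf y-\bar{\mathbf y})-(\mathbf u-\bar{\mathbf u})\big\rangle\ge0.\tag{3}$$

## II. Algorithm Description

### A. The Algorithms PG-EXTRA and P-EXTRA

Given any $\mathbf x^0$ and a step size $\alpha>0$, PG-EXTRA sets $\mathbf x^{\frac12}=W\mathbf x^0-\alpha\nabla\mathbf s(\mathbf x^0)$ and, for $k=0,1,\ldots$,

$$\mathbf x^{k+1}=\operatorname{prox}_{\alpha\mathbf r}(\mathbf x^{k+\frac12}),\tag{4a}$$

$$\mathbf x^{k+1+\frac12}=\mathbf x^{k+\frac12}+W\mathbf x^{k+1}-\tilde W\mathbf x^k-\alpha\big[\nabla\mathbf s(\mathbf x^{k+1})-\nabla\mathbf s(\mathbf x^k)\big].\tag{4b}$$

The case $\mathbf s=0$ is called P-EXTRA. By (2), step (4a) selects the subgradient

$$\tilde\nabla\mathbf r(\mathbf x^{k+1})\triangleq\tfrac1\alpha\big(\mathbf x^{k+\frac12}-\mathbf x^{k+1}\big)\in\partial\mathbf r(\mathbf x^{k+1}).$$

**Assumption 1** (Mixing matrices). *The matrices $W,\tilde W\in\mathbb R^{n\times n}$ are symmetric, and*

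$$\operatorname{null}\{\tilde W-W\}=\operatorname{span}\{\mathbf 1\},\qquad \tilde W\mathbf 1=\mathbf 1,\qquad \tilde W\succ0,\qquad W\preccurlyeq\tilde W\preccurlyeq\tfrac{I+W}2.$$

In [1] the matrices must also have the sparsity pattern of the network, which matters only for implementation.

Let $U\triangleq(\tilde W-W)^{1/2}$. Then $U\mathbf x=\mathbf 0$ exactly when $\mathbf x$ is consensual, and the upper bound on $\tilde W$ reads

$$\tilde W+U^2\preccurlyeq I.\tag{5}$$

### B. Fixed-Point Form

With $\mathbf q^k\triangleq\sum_{t=0}^kU\mathbf x^t$, we have

$$\mathbf x^{k+\frac12}=\tilde W\mathbf x^k-U\mathbf q^k-\alpha\nabla\mathbf s(\mathbf x^k).\tag{6}$$

Indeed, since $\tilde W-U^2=W$, the two sides agree at $k=0$ and have the same increments by (4b). Thus $\mathbf z^k\triangleq(\mathbf q^k;\mathbf x^k)$ satisfies $\mathbf z^{k+1}=T\mathbf z^k$, where $T$ sends $\mathbf z=(\mathbf q;\mathbf x)$ to $\mathbf z^+=(\mathbf q^+;\mathbf x^+)$ given by

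$$\mathbf x^+=\operatorname{prox}_{\alpha\mathbf r}\big(\tilde W\mathbf x-U\mathbf q-\alpha\nabla\mathbf s(\mathbf x)\big),\qquad \mathbf q^+=\mathbf q+U\mathbf x^+.\tag{7}$$

We regard $T$ as a map of the linear space $\mathcal Z\triangleq\{(U\mathbf p;\mathbf x):\mathbf p,\mathbf x\in\mathbb R^{n\times p}\}$ into itself. This space contains every $\mathbf z^k$.

## III. Convergence Analysis

### A. Preliminaries

Assumption 1 and the next two assumptions are in force throughout.

**Assumption 2** (Convexity and smoothness). *Each $r_i$ is proper, closed, and convex. Each $s_i:\mathbb R^p\to\mathbb R$ is convex and has an $L_{\mathbf s}$-Lipschitz gradient, where $L_{\mathbf s}\ge0$.*

Let $\ell_{\mathbf x}(\mathbf u)\triangleq\mathbf s(\mathbf x)+\langle\nabla\mathbf s(\mathbf x),\mathbf u-\mathbf x\rangle$. Convexity, and integration of $\nabla\mathbf s$ along the segment from $\mathbf x$ to $\mathbf u$, give the usual bounds

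$$\ell_{\mathbf x}(\mathbf u)\le\mathbf s(\mathbf u)\le\ell_{\mathbf x}(\mathbf u)+\tfrac{L_{\mathbf s}}2\|\mathbf u-\mathbf x\|_{\mathrm F}^2.\tag{8}$$

**Assumption 3** (Solvability). *Some $x^*\in\mathbb R^p$ satisfies $0\in\sum_i\big(\nabla s_i(x^*)+\partial r_i(x^*)\big)$.*

For real-valued $r_i$, as in the problem statement of [1], this says exactly that (1) has a solution. Remark 1 shows that nothing is lost for extended-valued $r_i$ either.

Following [1], call $\mathbf z^*=(\mathbf q^*;\mathbf x^*)\in\mathcal Z$ *optimal* if

$$U\mathbf x^*=\mathbf 0,\qquad \mathbf 0\in U\mathbf q^*+\alpha\big(\nabla\mathbf s(\mathbf x^*)+\partial\mathbf r(\mathbf x^*)\big).\tag{9}$$

**Lemma 1** (Optimal points). *Optimal points exist and are exactly the fixed points of $T$. For each of them, $\mathbf x^*$ is consensual and its common row solves (1).*

*Proof:* If $U\mathbf x^*=\mathbf 0$, then $\tilde W\mathbf x^*=\mathbf x^*$. Hence, by (2), the equation $T\mathbf z^*=\mathbf z^*$ is equivalent to (9). The matrices $U\mathbf q=U^2\mathbf p$ are exactly those whose rows sum to zero. So a consensual $\mathbf x^*$ is part of an optimal point if and only if its common row satisfies the inclusion in Assumption 3. Such a row solves (1), as one sees by summing the subgradient inequalities. ■

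**Lemma 2** (Gradient inequality). *For all $\mathbf x,\bar{\mathbf x},\mathbf d\in\mathbb R^{n\times p}$,*

$$\langle\mathbf d,\nabla\mathbf s(\mathbf x)-\nabla\mathbf s(\bar{\mathbf x})\rangle\ge-\tfrac{L_{\mathbf s}}4\|\mathbf x-\bar{\mathbf x}-\mathbf d\|_{\mathrm F}^2.$$

*Proof:* Put $\mathbf e=\frac12(\mathbf x-\bar{\mathbf x}-\mathbf d)$. By (8), the affine function $h=\ell_{\mathbf x}-\ell_{\bar{\mathbf x}}$ satisfies

$$h(\mathbf x-\mathbf e)\ge(\ell_{\mathbf x}-\mathbf s)(\mathbf x-\mathbf e)\ge-\tfrac{L_{\mathbf s}}2\|\mathbf e\|_{\mathrm F}^2,$$

$$h(\bar{\mathbf x}+\mathbf e)\le(\mathbf s-\ell_{\bar{\mathbf x}})(\bar{\mathbf x}+\mathbf e)\le\tfrac{L_{\mathbf s}}2\|\mathbf e\|_{\mathrm F}^2.$$

The two arguments of $h$ differ by $\mathbf d$, so subtracting gives the claim. ■

Define

$$G\triangleq\begin{pmatrix}I&0\\0&\tilde W\end{pmatrix}\succ0,\qquad \zeta\triangleq1-\frac{\alpha L_{\mathbf s}}{2\lambda_{\min}(\tilde W)}.$$

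For two points $\mathbf z,\bar{\mathbf z}\in\mathcal Z$, let $\Delta$ denote the difference of corresponding quantities. For example, $\Delta\mathbf z=\mathbf z-\bar{\mathbf z}$ and $\Delta\mathbf z^+=T\mathbf z-T\bar{\mathbf z}$.

**Lemma 3** (Two-point estimate). *For all $\mathbf z,\bar{\mathbf z}\in\mathcal Z$,*

$$\|\Delta\mathbf z\|_G^2-\|\Delta\mathbf z^+\|_G^2\ge\zeta\|\Delta\mathbf z-\Delta\mathbf z^+\|_G^2.\tag{10}$$

*Proof:* Substituting $\Delta\mathbf q^+=\Delta\mathbf q+U\Delta\mathbf x^+$, we get

$$\begin{aligned}
\langle\Delta\mathbf z^+,G(\Delta\mathbf z-\Delta\mathbf z^+)\rangle
&=\langle\Delta\mathbf x^+,\ \tilde W\Delta\mathbf x-U\Delta\mathbf q-(\tilde W+U^2)\Delta\mathbf x^+\rangle\\
&\ge\langle\Delta\mathbf x^+,\ \tilde W\Delta\mathbf x-U\Delta\mathbf q-\Delta\mathbf x^+\rangle&&\text{by (5)}\\
&\ge\alpha\langle\Delta\mathbf x^+,\ \nabla\mathbf s(\mathbf x)-\nabla\mathbf s(\bar{\mathbf x})\rangle&&\text{by (3), (7)}\\
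&\ge-\tfrac{\alpha L_{\mathbf s}}4\|\Delta\mathbf x-\Delta\mathbf x^+\|_{\mathrm F}^2&&\text{by Lemma 2.}
\end{aligned}\tag{11}$$

The left side of (10) equals $\|\Delta\mathbf z-\Delta\mathbf z^+\|_G^2$ plus twice the left side of (11). Since $\lambda_{\min}(\tilde W)\|\Delta\mathbf x-\Delta\mathbf x^+\|_{\mathrm F}^2\le\|\Delta\mathbf z-\Delta\mathbf z^+\|_G^2$, the claim follows. ■

### B. Convergence and Rates of PG-EXTRA

*1) Convergence:* Comparing an iterate with an optimal point gives [1, Theorem 1]. Write $a_k\triangleq\|\mathbf z^k-\mathbf z^{k+1}\|_G^2$.

**Theorem 1.** *Let $\alpha>0$ and $\alpha L_{\mathbf s}<2\lambda_{\min}(\tilde W)$, so that $\zeta>0$. For every optimal $\mathbf z^*$ and every $k\ge0$,*

$$\|\mathbf z^k-\mathbf z^*\|_G^2-\|\mathbf z^{k+1}-\mathbf z^*\|_G^2\ge\zeta\|\mathbf z^k-\mathbf z^{k+1}\|_G^2.\tag{12}$$

*The sequence $\{\mathbf z^k\}$ has a limit, and this limit is optimal.*

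*Proof:* Inequality (12) is (10) for the pair $(\mathbf z^k,\mathbf z^*)$. It shows that $\{\mathbf z^k\}$ is bounded and that

$$\sum_{k=0}^\infty a_k\le\frac1\zeta\|\mathbf z^0-\mathbf z^*\|_G^2.\tag{13}$$

In particular, $\mathbf z^k-T\mathbf z^k\to\mathbf 0$. Let $\mathbf z^\infty\in\mathcal Z$ be a cluster point. By (10), $T$ is continuous, so $\mathbf z^\infty$ is a fixed point and hence optimal. By (12), $\|\mathbf z^k-\mathbf z^\infty\|_G$ is nonincreasing. It tends to zero along a subsequence, and therefore along the whole sequence. ■

*2) Rates:* Comparing an iterate with its successor gives the rates. Parts (i) and (ii) below comprise all the assertions of [1, Theorem 2].

**Theorem 2.** *Let $\alpha$ be as in Theorem 1. Then $a_k$ is nonincreasing. If $b_k$ is any one of*

$$\|\mathbf z^k-\mathbf z^{k+1}\|_G^2,\qquad\big\|U\mathbf q^k+\alpha\big(\nabla\mathbf s(\mathbf x^k)+\tilde\nabla\mathbf r(\mathbf x^{k+1})\big)\big\|_{\tilde W}^2,\qquad\|U\mathbf x^k\|_{\mathrm F}^2,$$

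*then it has the following rates:*

(i) Running average: $\frac1k\sum_{t=1}^kb_t=O\left(\frac1k\right)$;

(ii) Running best: $\min_{t\le k}b_t=o\left(\frac1k\right)$;

(iii) Last iterate: $b_k=o\left(\frac1k\right)$.

*Proof:* Inequality (10) for the pair $(\mathbf z^k,\mathbf z^{k+1})$ gives $a_{k+1}\le a_k$. Hence $\frac k2a_k\le\sum_{t\ge k/2}a_t$, which tends to zero by (13).

Since $\operatorname{null}\{U\}\subseteq\operatorname{null}\{I-\tilde W\}$, we can write $I-\tilde W=CU$ for some matrix $C$. From (6) and $\mathbf q^k-\mathbf q^{k+1}=-U\mathbf x^{k+1}$,

$$\begin{aligned}
U\mathbf q^k+\alpha\big(\nabla\mathbf s(\mathbf x^k)+\tilde\nabla\mathbf r(\mathbf x^{k+1})\big)=\tilde W\mathbf x^k-\mathbf x^{k+1}&=\tilde W(\mathbf x^k-\mathbf x^{k+1})+C(\mathbf q^k-\mathbf q^{k+1}),\\
U\mathbf x^k&=U(\mathbf x^k-\mathbf x^{k+1})-(\mathbf q^k-\mathbf q^{k+1}).
\end{aligned}\tag{14}$$

Both residuals are thus fixed linear functions of $\mathbf z^k-\mathbf z^{k+1}$, so $b_k\le c\,a_k$ with $c$ independent of $k$. Therefore $b_k$ is summable, which gives (i), and $kb_k\to0$, which gives (iii) and (ii). ■

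### C. Rates of P-EXTRA

Because $L_{\mathbf s}=0$ is allowed above, [1, Theorem 3] needs no further estimate.

**Theorem 3.** *Let $\mathbf s=0$. For every $\alpha>0$, the sequence $\{\mathbf z^k\}$ converges to an optimal point, and each of*

$$\|\mathbf z^k-\mathbf z^{k+1}\|_G^2,\qquad\|U\mathbf q^k+\alpha\tilde\nabla\mathbf r(\mathbf x^k)\|_{\tilde W^{-1}}^2,\qquad\|U\mathbf x^k\|_{\mathrm F}^2$$

*is $o\left(\frac1k\right)$.*

*Proof:* Apply Theorems 1 and 2 with $L_{\mathbf s}=0$. For the middle quantity, $U\mathbf q^{k+1}+\alpha\tilde\nabla\mathbf r(\mathbf x^{k+1})$ equals the first residual in (14) minus $U(\mathbf q^k-\mathbf q^{k+1})$. It is therefore also a fixed linear function of $\mathbf z^k-\mathbf z^{k+1}$. ■

The proof of the three theorems is now complete. The following remarks concern their hypotheses.

**Remark 1** (Assumption 3 cannot be weakened). In [1], only the existence of a minimizer is assumed, and the subdifferential sum rule is used tacitly. That rule holds for proper convex functions whose domains have a common relative interior point; for a polyhedral function, the domain may replace its relative interior [15, Theorem 23.8]. This covers all real-valued $r_i$ and all three experiments in [1].

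For arbitrary extended-valued $r_i$, a minimizer is not enough. Take $n=2$, $p=1$, and $\mathbf s=0$. Let $r_1(x)=-\sqrt x$ with domain $[0,\infty)$, and let $r_2$ be the indicator of $(-\infty,0]$. The only feasible point is $0$, and $\partial r_1(0)=\emptyset$, so no optimal $\mathbf z^*$ exists. In general, the proof of Lemma 1 shows that Assumption 3 is equivalent to the existence of an optimal $\mathbf z^*$. Our theorems therefore cover every instance in which the conclusion of [1, Theorem 1] can hold.

**Remark 2** (Larger step sizes). The same chain also recovers the step sizes of Li and Yan [12]. Suppose that

$$K\triangleq(1-\alpha L_{\mathbf s})I+\tfrac12(W+\tilde W)\succ0,$$

and let $N\triangleq2(I-\tilde W)-U^2\succcurlyeq U^2$. Keeping the term $\|\Delta\mathbf x^+\|^2_{I-\tilde W-U^2}$ discarded in (11) gives

$$\|\Delta\mathbf z\|_G^2-\|\Delta\mathbf z^+\|_G^2\ge\|\Delta\mathbf x^+\|_N^2+\|\Delta\mathbf x-\Delta\mathbf x^+\|_{\tilde W}^2-\tfrac{\alpha L_{\mathbf s}}2\|\Delta\mathbf x-\Delta\mathbf x^+\|_{\mathrm F}^2.$$

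Add $\frac12\|\Delta\mathbf x\|_N^2-\frac12\|\Delta\mathbf x^+\|_N^2$ to both sides and use the parallelogram law. With $H\triangleq\operatorname{diag}(I,\tilde W+\frac12N)$, the result is

$$\|\Delta\mathbf z\|_H^2-\|\Delta\mathbf z^+\|_H^2\ge\tfrac14\|\Delta\mathbf x+\Delta\mathbf x^+\|_N^2+\tfrac12\|\Delta\mathbf x-\Delta\mathbf x^+\|_K^2.$$

Now $\Delta\mathbf z-\Delta\mathbf z^+=(-U\Delta\mathbf x^+;\Delta\mathbf x-\Delta\mathbf x^+)$ is a linear function of $U(\Delta\mathbf x+\Delta\mathbf x^+)$ and $\Delta\mathbf x-\Delta\mathbf x^+$. Hence (10) holds with $H$ in place of $G$ and some positive constant in place of $\zeta$. Convergence and the rates (i)–(iii) follow as before. For $\tilde W=\frac{I+W}2$, the condition $K\succ0$ is the bound $\alpha L_{\mathbf s}<\frac14\big(5+3\lambda_{\min}(W)\big)$ of [12].

## IV. Comparison with Earlier Proofs

The splitting proof is brief when the Condat–Vũ theorem is quoted, but that theorem contains the convergence statement to be proved. The table therefore lists what each proof needs once such citations are unfolded.

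| Task | Proof in [1] | Splitting proof | This paper |
|---|---|---|---|
| Smooth term | Baillon–Haddad, then Young's inequality | Baillon–Haddad, transfer to the new metric, averagedness of the forward step | Bounds (8) at two points |
| Nonsmooth term | Monotonicity of $\partial\mathbf r$ | Resolvent of a primal-dual operator in the new metric | Monotonicity of $\partial\mathbf r$ |
| Contraction | [1, (14)–(24)] | Composition rule, with its sharp constant to obtain $\zeta$ | Chain (11) |
| Monotonicity of $a_k$ | Second computation [1, (29)–(35)], only for $\mathbf s=0$ | Averagedness | Same chain |
| Residuals | Weighted estimates [1, (26)–(27)] | Conversion from the fixed-point residual | Identities (14) |

The main saving has a simple explanation. Write $\mathbf g=\nabla\mathbf s(\mathbf x)-\nabla\mathbf s(\bar{\mathbf x})$. Cocoercivity is Lemma 2 at the extremal choice $\mathbf d=\mathbf x-\bar{\mathbf x}-\frac2{L_{\mathbf s}}\mathbf g$, whereas the algorithm needs $\mathbf d=\Delta\mathbf x^+$. The earlier proofs start from the extremal choice and then eliminate $\mathbf g$, by Young's inequality or by the composition rule. Choosing $\mathbf d=\Delta\mathbf x^+$ at the outset removes both steps. It also avoids dividing by $L_{\mathbf s}$, so P-EXTRA needs no limiting argument.

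No sharpness is lost. Inequality (10) says that $T$ is $\frac1{1+\zeta}$-averaged in the $G$-norm. For $\tilde W=\frac{I+W}2$, this is the constant that the splitting theory produces [11, Lemma 2.1].

## V. Conclusion

The convergence theory of PG-EXTRA and P-EXTRA reduces to the chain (11), which rests on a matrix inequality, the subgradient inequality, and the bounds (8). Applied to an iterate and a solution, it gives the contraction inequality and convergence. Applied to two consecutive iterates, it gives the non-ergodic rates, for every pair of mixing matrices admitted in [1].
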